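\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\ths}{\hat\theta_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharper Bounds for Neural Temporal Difference Learning,\\ With and Without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Temporal Difference (TD) Learning evaluates a policy by training a neural network on observed transitions. For a network of width $m$ and approximation error $\epsilon$, Tian, Paschalidis and Olshevsky bounded the squared error of $T$ projected steps by $O(\epsilon)+\tilde O(1/\sqrt m)+\tilde O(\tau/\sqrt T)$, where $\tau$ is the mixing time. We improve this to $O(\epsilon^2)+\tilde O(1/m)+O(1/\sqrt T)+\tilde O(\tau/T)$, with high probability and at any depth. The $1/m$ term is optimal up to logarithms, and with a suitable step-size the projection can be dropped. For the averaged iterate we prove rates faster than $1/\sqrt T$ without any eigenvalue assumption. We also prove the conjecture of those authors on unprojected TD under a rank condition, and show that it fails if no such condition is imposed.
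\end{abstract}

\section{Introduction}

Temporal difference learning \citep{sutton} estimates the value of a policy by moving each prediction toward the next reward plus the next discounted prediction. It converges with linear function approximation and can diverge with nonlinear approximation \citep{tvr}. When the approximator is a neural network, one wants to know how many samples and how much width guarantee a given accuracy.

The first finite-time answers were for projected TD with ReLU networks, with one hidden layer in \citet{cai} and several in \citet{xugu}. \citet{cayci} treated one hidden layer, i.i.d.\ samples, and value functions representable by the limiting kernel. They showed that one can either remove the projection, or reduce the width by projecting each neuron separately. \citet{tian} allowed smooth networks of any depth, Markov samples, and a projection ball of constant radius. Their Theorem 3.1 bounds the squared error by $O(\epsilon)+\tilde O(1/\sqrt m)+\tilde O(\tau/\sqrt T)$. \citet{ke} then obtained the rate $\tilde O(1/T)$ and a squared approximation error. They assume a lower bound on the nonzero eigenvalues of the covariance of the network's gradient, and they keep the projection and the $1/\sqrt m$ term.

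More is known in the linear case. \citet{lo25,lo26} removed the projection without an eigenvalue assumption; the second paper gives the high-probability rate $\tilde O(\tau/\sqrt T)$. For $p$ features and i.i.d.\ samples, \citet{kb} proved an eigenvalue-free rate $O(p/T)$. For a network, $p$ would be the number of weights. Rates governed by an effective dimension are known for kernel least-squares TD \citep{dww} and for regression with wide networks \citep{ns,zhou}.

This paper improves each of the three terms of \citet{tian} and removes the projection. Table~\ref{tab} compares the requirements. With no eigenvalue assumption, the width needed for squared error $\Delta$ at arbitrary depth falls from $\Delta^{-2}$ to $\Delta^{-1}$, which is optimal. In fixed input dimension, both the number of samples and the width can be polynomially smaller than $\Delta^{-2}$. Under the assumption of \citet{ke}, both can be $\tilde O(\Delta^{-1})$.

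\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\hline
 & Depth & Projection & Main further condition & Samples & Width\\
\hline
\citet{cai} & 1 & yes & & $\Delta^{-2}$ & $\Delta^{-4}$\\
\citet{xugu} & any & yes & eigenvalue & $\Delta^{-2}$ & $\Delta^{-6}$\\
\citet{cayci} & 1 & no & representable, i.i.d. & $\Delta^{-3}$ & $\Delta^{-3}$\\
\citet{cayci} & 1 & per neuron & representable, i.i.d. & $\Delta^{-2}$ & $\Delta^{-1}$\\
\citet{tian} & any & yes & & $\Delta^{-2}$ & $\Delta^{-2}$\\
\citet{ke} & any & yes & eigenvalue & $\Delta^{-1}$ & $\Delta^{-2}$\\
\hline
This paper & any & no & & $\Delta^{-2}$ & $\Delta^{-1}$\\
 & any & no & eigenvalue & $\Delta^{-1}$ & $\Delta^{-1}$\\
 & any & no & fixed $d\ge2$ & $\Delta^{-2+\frac2{d+2}}$ & $\Delta^{-1-\frac2{d+2}}$\\
 & any & no & fixed $d$, $C^\infty$ activation & $\Delta^{-3/2}$ & $\Delta^{-3/2}$\\
 & any & no & the same, i.i.d., $0<a\le1$ & $\Delta^{-1-a}$ & $\Delta^{-2+a}$\\
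\hline
\end{tabular}
\caption{Requirements for squared error $\Delta$, up to logarithms and approximation error. Here $d$ is the input dimension. The first four rows use ReLU and the others use smooth activations.}
\label{tab}
\end{table}

\section{Preliminaries}

Throughout, $c$ and $C$ are positive absolute constants, and $x\lesssim y$ means $x\le Cy$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $B(\theta,\omega)$ is a closed Euclidean ball. The number of steps $T\ge4$ is even, $\delta\in(0,1/2)$, and $L=\log(T/\delta)$.

\subsection{Markov Decision Processes}

A fixed policy induces a Markov chain on a set $S$ of $n$ states, which we take to lie in the unit ball of $\mathbb R^d$. Its transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\mu$. The rewards satisfy $|r(s)|\le r_{\max}$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The value function $V^*$ solves $V^*=r+\gamma PV^*$.

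\subsection{Markov Chain Noise Model}

Step $t$ uses a transition $(s_t,s_t')$ with $s_t'\sim P(\cdot|s_t)$. Under \emph{i.i.d.\ sampling}, the transitions are independent with $s_t\sim\mu$, and we put $\tau=0$. Under \emph{Markov sampling}, $s_0$ is any fixed state, $s_{t+1}=s_t'$, and
\[
\tau=\min\{k\ge1:\ \max_s\|P^k(s,\cdot)-\mu\|_{\rm TV}\le T^{-2}\}.
\]
For a given chain, $\tau=O(\log T)$. Let $\F_t$ be generated by the first $t$ transitions. In both models, the law of $(s_{t+\tau},s'_{t+\tau})$ given $\F_t$ is within $T^{-2}$ in total variation of the law of a stationary transition.

The Bellman noise $\xi_t=r(s_t)+\gamma V^*(s_t')-V^*(s_t)$ satisfies $\E[\xi_t|\F_t,s_t]=0$. Let $\nu$ be an almost sure bound on $|\xi_t|$. One may take $\nu=2Hr_{\max}$.

\subsection{$D$-norm and Dirichlet Norm}

Let $D=\diag(\mu)$ and $\langle f,g\rangle_D=f^\top Dg$. For a stationary transition $(s,s')$, let $\|f\|_{\rm Dir}^2=\frac12\E(f(s)-f(s'))^2$. Following \citet{ollivier}, \citet{liuol} and \citet{tian}, we measure error by
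\[
\N(f)=(1-\gamma)\|f\|_D^2+\gamma\|f\|_{\rm Dir}^2 .
\]
It satisfies $H^{-1}\|f\|_D^2\le\N(f)\le2\|f\|_D^2$.

\subsection{Neural Network Based Approximation}

The network has $K$ hidden layers of width $m\ge d$:
\[
x^{(0)}=s,\qquad z^{(k)}=\theta^{(k)}x^{(k-1)},\qquad x^{(k)}=m^{-1/2}\sigma(z^{(k)}),\qquad V(s,\theta)=b^\top x^{(K)} .
\]
The activation $\sigma$ is $l$-Lipschitz and $\sigma'$ is $c_0$-Lipschitz. The vector $\theta$ lists the entries of all $\theta^{(k)}$, and $b$ is not trained. We write $V(\theta)=(V(s,\theta))_{s\in S}$. In the \emph{standard initialization}, the entries of $\theta_0$ are $N(0,1)$ and those of $b$ are uniform signs, all independent.

Our main theorems use only the following property. The network is \emph{$(G,\eta)$-flat} on a ball $U$ if there are vectors $\phi(s)$ such that
\[
\|\phi(s)\|\le G,\qquad\|\nabla_\theta V(s,\theta)\|\le G,\qquad\|\nabla_\theta V(s,\theta)-\phi(s)\|\le\eta\qquad(s\in S,\ \theta\in U).
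\]
We usually take $\phi(s)=\nabla_\theta V(s,\theta_0)$. Under the assumptions of \citet{tian}, their Lemmas A.10 and A.11 give $G=O(1)$ and $\eta=\tilde O(m^{-1/2})$ on a ball of constant radius. For the standard initialization and any $\omega\le\sqrt m/4$, Lemma~\ref{lem:net} below shows that with high probability the network is flat on $B(\theta_0,4\omega)$ with
\begin{equation}\label{eq:eta}
G=O(1),\qquad \eta^2=O\Big(\frac{\omega^2}{m}\log\frac{nm}{\delta\omega^2}\Big).
\end{equation}
Our output normalization is that of Appendix B of \citet{tian}. Their Section 2.4 has one more factor $m^{-1/2}$. This only shrinks $G$ and $\eta$, so Theorems~\ref{thm:main} and~\ref{thm:fast} cover both conventions.

\subsection{Neural TD}

Given a step-size $\alpha$ and a closed convex set $\Theta$, the algorithm is
\begin{gather*}
\delta_t=r(s_t)+\gamma V(s_t',\theta_t)-V(s_t,\theta_t),\qquad g_t=\delta_t\nabla_\theta V(s_t,\theta_t),\\
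\theta_{t+1/2}=\theta_t+\alpha g_t,\qquad\theta_{t+1}={\rm Proj}_\Theta(\theta_{t+1/2}).
\end{gather*}
\emph{Projected} Neural TD has $\Theta=B(\theta_0,\omega)$. \emph{Unprojected} Neural TD has $\theta_{t+1}=\theta_{t+1/2}$. A bar denotes the tail average of a sequence, as in $\bar\theta=\frac2T\sum_{t=T/2}^{T-1}\theta_t$.

Let $\ths$ be any point of $B(\theta_0,\omega)$, for instance the best one, and put
\[
\epsilon=\|V(\ths)-V^*\|_D,\qquad M=\nu+G\omega+\|V(\ths)-V^*\|_\infty .
\]
This $\epsilon$ is at most the sup-norm error used by \citet{tian}.

\section{Our Main Results}

In the two theorems, $\theta_0$ and $b$ are fixed, probabilities refer to the samples, and either sampling model is allowed.

\begin{assumption}\label{as}
The network is $(G,\eta)$-flat on $B(\theta_0,4\omega)$, and $\alpha G^2(\tau+H)\le1/32$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds, and let
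\[
\Er_0=\epsilon^2+\eta^2\omega^2+\frac{(\tau+H)M^2L}{T},\qquad\Er_1=\Er_0+\alpha G^2\nu^2 .
\]
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, projected Neural TD satisfies
\[
\frac1T\sum_{t=0}^{T-1}\N(V(\theta_t)-V^*)\le C\Big(\frac{\omega^2}{\alpha T}+\Er_1\Big).
\]
\item[(b)] If $\alpha T\Er_1\le c\,\omega^2$, the same holds for unprojected Neural TD.
\end{enumerate}
\end{theorem}

In particular, for constant $\omega$ and $\gamma$, and $\alpha=T^{-1/2}$, the bound in (a) is
\[
O(\epsilon^2)+\tilde O\Big(\frac1m\Big)+O\Big(\frac1{\sqrt T}\Big)+\tilde O\Big(\frac{\tau+1}T\Big).
\]
Taking $\delta=1/T$ gives the same bound in expectation, since the left side is always $O(M^2)$. Also $\N(V(\theta_t)-V(\ths))\le2\N(V(\theta_t)-V^*)+4\epsilon^2$, so the bound applies to the quantity studied by \citet{tian}. The step-size condition excludes only cases in which their bound is of constant order, up to a logarithm.

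The conditions of (b) can be met for every $T$. The choice $\alpha=c\min\{\omega/(G\nu\sqrt T),\,\omega^2/(T\Er_0)\}$, with $c$ small, satisfies them and gives error $O(\Er_0+G\nu\omega/\sqrt T)$. For a linear model that represents $V^*$ we have $\eta=\epsilon=0$, and this removes the factor $\tau$ from the $1/\sqrt T$ rate of \citet{lo26}.

The second theorem improves the dependence on $T$. Let $\Phi$ have rows $\phi(s)^\top$, and let $\lambda_i$ be the eigenvalues of $\Sigma=\Phi^\top D\Phi$. Let $\lambda_+$ be the smallest nonzero one, or $0$ if $\Sigma=0$. Define the effective dimension
\[
\deff=\sum_i\min\{1,\alpha T\lambda_i\}\le\alpha TG^2 .
\]

\begin{theorem}\label{thm:fast}
Suppose Assumption~\ref{as} holds, and let
\[
\Er_2=\epsilon^2+\eta^2(\omega^2+\alpha^2TG^2\nu^2)+\frac{(\tau+1)HM^2L(\deff+L)}{T}+H(\alpha\tau G^2M)^2 .
\]
If $\alpha T\Er_2\le c\,\omega^2$, then with probability at least $1-\delta$ unprojected Neural TD satisfies
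\[
\N(V(\bar\theta)-V^*)\le C\Big(\frac{\omega^2}{\alpha T}\,e^{-\alpha T\lambda_+/(2H)}+\Er_2\Big).
\]
\end{theorem}

No lower bound on $\lambda_+$ is assumed. In the next statement, the constants may depend on $\omega,\gamma,r_{\max},K,\sigma,\delta$ and the mixing rate, and tildes hide powers of $\log(nmT)$.

\begin{corollary}\label{cor}
Run unprojected Neural TD from the standard initialization. Each of the following holds outside an event of probability $C\delta+CKe^{-m/2}$.
\begin{enumerate}
\item[(a)] Let $\Delta\in(0,1)$. There are $T=\tilde\Theta(\Delta^{-1-a})$ and $m=\tilde\Theta(\Delta^{-2+a})$ such that, with $\alpha=\omega^2/(T\Delta)$, we have $\N(V(\bar\theta)-V^*)=O(\Delta)$ whenever $\epsilon^2\le c\Delta$. Here one may take
\begin{enumerate}
\item[(i)] $a=1$, for any $d\le m$;
\item[(ii)] $a=d/(d+2)$, if $d\ge2$ is fixed;
\item[(iii)] any fixed $a\in(0,1]$ under i.i.d.\ sampling, and any $a\in[1/2,1]$ under Markov sampling, if $d$ is fixed and $\sigma$ has bounded derivatives of every positive order.
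\end{enumerate}
\item[(b)] If $\lambda_+\ge\lambda_0$ for a constant $\lambda_0>0$, and $m$ and $T$ exceed a threshold of size $\tilde O(1)$, then $\alpha=2H\log T/(\lambda_0T)$ gives
\[
\N(V(\bar\theta)-V^*)=O(\epsilon^2)+\tilde O(1/m)+\tilde O(1/T).
\]
\end{enumerate}
\end{corollary}

Case (iii) includes tanh, sigmoid, softplus and GeLU. The hypothesis in (b) is that of \citet{ke}, whose bound is for the last projected iterate.

Every point of $B(\theta_0,\omega)$ has error at least $(1-\gamma)\epsilon^2$ when $\ths$ is the best point, so the exponent of $\epsilon$ in Theorem~\ref{thm:main}(a) cannot be improved. By \eqref{eq:eta}, the width term is $\eta^2\omega^2=\tilde O(\omega^4/m)$. This too is sharp over the allowed class of activations.

\begin{proposition}\label{prop:lower}
There is an activation with $l=c_0=1$ and the following property. For each $m$ and $4\le\omega\le m^{1/4}$ there is a problem with $n=d=K=1$ and $r_{\max}\le1$ such that, with probability $1-o(1)$ over the standard initialization as $m\to\infty$, some point of $B(\theta_0,\omega)$ represents $V^*$ exactly, and yet
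\[
\N(V(\theta_t)-V^*)\ge\frac{c\,(1-\gamma)\,\omega^4}{m\log^2m}
\]
for all $t$ and all step-sizes, with or without projection.
\end{proposition}

These results are proved in Appendix~\ref{app:main}. Appendix~\ref{app:conj} applies Theorem~\ref{thm:fast} to the conjecture of \citet{tian}.

\section{Distinguishing Features of the Analysis}

The starting point is the gradient splitting identity of \citet{liuol}, which \citet{tian} apply to the mean update. We apply it to each sampled transition. Define
\[
q(f;s,s')=\tfrac12\big(f(s)-\gamma f(s')\big)^2+\tfrac12(1-\gamma^2)f(s)^2 .
\]
Then $0\le q\le2\|f\|_\infty^2$, the stationary mean of $q$ is $\N(f)$, and
\begin{equation}\label{eq:split}
f(s)\big(f(s)-\gamma f(s')\big)=q(f;s,s')+\tfrac{\gamma^2}2\big(f(s)^2-f(s')^2\big).
\end{equation}

This has two consequences. First, when $f$ is the current error, the approximation error and the nonlinearity enter the recursion multiplied by $f(s)-\gamma f(s')$. Since $q$ controls the square of that factor, only their squares remain. Second, the last term of \eqref{eq:split} nearly telescopes along a trajectory. Mixing is then needed only to compare nonnegative sums with their means up to a constant factor, which costs $\tau/T$. Analyzing TD along a fixed trajectory goes back to \citet{sw}, and the conversion to a stationary error is in the spirit of \citet{ad}.

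For Theorem~\ref{thm:fast}, we regard Neural TD as mean-path linear TD driven by inputs. Bounding an averaged iterate through an effective dimension is familiar from least squares \citep{db}, and conditioning one mixing time back is standard for TD \citep{brs}. The difficulty is that the TD matrix is not symmetric and need not commute with $\Sigma$. Lemma~\ref{lem:filter} avoids diagonalizing it by applying two different energy estimates to each eigenvector of $\Sigma$.

In both proofs we run the algorithm with a projection onto the larger ball $B(\theta_0,4\omega)$, and show that with high probability this projection never acts.

\section{Conclusions}

At any depth, the squared error of Neural TD has a floor of $O(\epsilon^2)+\tilde O(1/m)$, and both exponents are optimal. A projection is not needed to reach it, and averaging gives rates faster than $1/\sqrt T$ without an eigenvalue assumption.

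The results concern smooth networks in the regime where the gradient changes little. The unprojected step-size depends on $\omega$ and on the target accuracy. The constants in Corollary~\ref{cor}(a)(ii) and (iii) may grow rapidly with $d$ and $1/a$. We do not know whether the trade-off between samples and width in that corollary is optimal.

\appendix

\section{Proofs of the Main Results}\label{app:main}

\subsection{Useful Lemmas}

The identity in the first lemma is Lemma A.1 of \citet{tian}.

\begin{lemma}\label{lem:N}
For a stationary transition $(s,s')$, we have $\N(f)=\langle f,(I-\gamma P)f\rangle_D=\E q(f;s,s')$. Moreover,
\[
|\langle f,(I-\gamma P)g\rangle_D|\le\sqrt2\min\big\{\|f\|_D\sqrt{\N(g)},\ \|g\|_D\sqrt{\N(f)}\big\}.
\]
\end{lemma}
\begin{proof}
Both $s$ and $s'$ have law $\mu$, so all three quantities equal $\|f\|_D^2-\gamma\E f(s)f(s')$. For the same reason,
\[
\langle f,(I-\gamma P)g\rangle_D=\E\big[f(s)(g(s)-\gamma g(s'))\big]=\E\big[g(s')(f(s')-\gamma f(s))\big]
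\]
and $\E(f(s')-\gamma f(s))^2=\E(f(s)-\gamma f(s'))^2\le2\N(f)$. Apply Cauchy--Schwarz.
\end{proof}

The next lemma collects standard concentration bounds. All sums in it are finite.

\begin{lemma}\label{lem:conc}
Each of the following conclusions holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $Y_t$ be martingale differences, $\kappa>0$ and $|\kappa Y_t|\le1/2$. Then $\sum_{t<k}Y_t\le\kappa\sum_{t<k}Y_t^2+\kappa^{-1}\log(1/\delta)$ for all $k$.
\item[(b)] Let $X_t\in[0,h]$ be $\F_{t+k}$-measurable, with $k\ge1$, and let $\hat X_t=\E[X_t|\F_t]$. Then $\sum X_t\le2\sum\hat X_t+2hk\log(1/\delta)$. The same statement holds with $X$ and $\hat X$ exchanged.
\item[(c)] Let $Y_t$ be martingale differences in a Euclidean space with $\|Y_t\|\le h$, whose conditional second moments sum to at most a constant $v$. Then $\|\sum Y_t\|\le\sqrt{2v\log(2/\delta)}+h\log(2/\delta)$.
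\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp\sum_{t<k}(\kappa Y_t-\kappa^2Y_t^2)$ is a supermartingale. Apply Ville's inequality.

(b) Take $h=1$. Convexity gives $\E[e^{X_t}|\F_t]\le e^{2\hat X_t}$ and $\E[e^{-X_t}|\F_t]\le e^{-\hat X_t/2}$. Let $Z_t$ be $X_t-2\hat X_t$ for the first claim and $\hat X_t/2-X_t$ for the second. Then $\E\exp\sum_{t\in I}Z_t\le1$ for each residue class $I$ modulo $k$. Jensen's inequality gives $\E\exp(k^{-1}\sum_tZ_t)\le1$, and Markov's inequality finishes the proof.

(c) This is the Bernstein form of Theorem 3.4 of \citet{pinelis}.
\end{proof}

The next two lemmas concern the linear mean path. Put
\[
A=\Phi^\top D(I-\gamma P)\Phi,\qquad Q=I-\alpha A,\qquad\|x\|_A^2=x^\top Ax=\N(\Phi x).
\]
Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$. For $w$ in that range, let $\|w\|_*=\sup\{x^\top w:\|x\|_A\le1\}$. Lemma~\ref{lem:N} and the bound $\|\Phi x\|_D\le G\|x\|$ give
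\begin{equation}\label{eq:dual}
\begin{gathered}
\|w\|\le\sqrt2G\|w\|_*,\qquad\|Ax\|,\|A^\top x\|\le\sqrt2G\|x\|_A,\qquad\|A^\top x\|_*\le\sqrt2\|\Phi x\|_D,\\
\|\Phi^\top Df\|_*\le\sqrt H\|f\|_D,\qquad\|\Phi^\top D(I-\gamma P)f\|_*\le\sqrt2\|f\|_D .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\alpha G^2\le1/8$. The following hold for $Q$, and also for $Q^\top$.
\begin{enumerate}
\item[(a)] $\|Q^kx\|^2+\alpha\sum_{j<k}\|Q^jx\|_A^2\le\|x\|^2$, and $\|\Pi Q^kx\|^2\le e^{-k\alpha\lambda_+/H}\|x\|^2$.
\item[(b)] If $x_0=0$ and $x_{j+1}=Qx_j+\alpha w_j$, then $\|x_k\|^2+\frac\alpha2\sum_{j<k}\|x_j\|_A^2\le2\alpha\sum_{j<k}\|w_j\|_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:dual},
\[
\|Qx+\alpha w\|^2\le\|x\|^2-2\alpha\|x\|_A^2+2\alpha\|x\|_A\|w\|_*+4\alpha^2G^2(\|x\|_A^2+\|w\|_*^2).
\]
The right side is at most $\|x\|^2-\frac\alpha2\|x\|_A^2+2\alpha\|w\|_*^2$, and at most $\|x\|^2-\alpha\|x\|_A^2$ if $w=0$. Summing gives (b) and the first part of (a). For the second part, $Q$ commutes with $\Pi$ because $A=\Pi A\Pi$, and $\|\Pi x\|_A^2\ge\lambda_+\|\Pi x\|^2/H$.
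\end{proof}

Given inputs $v_0,\dots,v_{T-1}$, let $x_t=\alpha\sum_{i<t}Q^{t-1-i}v_i$. Let $A_{\rm s}=(A+A^\top)/2$. We call the $T+1$ vectors
\[
x_1/\sqrt{\alpha T},\ \dots,\ x_T/\sqrt{\alpha T},\qquad A_{\rm s}^{1/2}\bar x
\]
the \emph{outputs}. Each has the form $\sum_{i<T}F_iv_i$ with deterministic matrices $F_i$.

\begin{lemma}\label{lem:filter}
Let $\alpha G^2\le1/8$. For each output, the matrices $F_i$ satisfy
\[
\|F_i\|^2\le\frac{4\alpha}T,\qquad\Big\|\sum_iF_iw_i\Big\|^2\le\frac8T\sum_i\|w_i\|_*^2,\qquad\sum_i\tr(F_i\Sigma F_i^\top)\le\frac{64H\deff}T .
\]
\end{lemma}
\begin{proof}
The middle bound follows from Lemma~\ref{lem:energy}(b) and convexity. For the other two, let $y$ range over an orthonormal eigenbasis of $\Sigma$, and let $\lambda=\|\Phi y\|_D^2$ be the eigenvalue of $y$.

\emph{The output $x_t/\sqrt{\alpha T}$.} Here $F_i=\sqrt{\alpha/T}\,Q^{t-1-i}$ for $i<t$ and $F_i=0$ otherwise. So $\|F_i\|^2\le\alpha/T$, and
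\[
\sum_i\tr(F_i\Sigma F_i^\top)=\frac\alpha T\sum_y\sum_{k<t}\|\Phi(Q^\top)^ky\|_D^2\le\frac HT\sum_y\ \alpha\sum_{k<T}\|(Q^\top)^ky\|_A^2 .
\]
By Lemma~\ref{lem:energy}(a), the term of each $y$ in the last sum is at most $1$. Next, $y_k=(Q^\top)^ky-y$ satisfies $y_0=0$ and $y_{k+1}=Q^\top y_k-\alpha A^\top y$, with $\|A^\top y\|_*^2\le2\lambda$. Lemma~\ref{lem:energy}(b) gives $\sum_{k<T}\|y_k\|_A^2\le8T\lambda$. Since $\|y\|_A^2\le2\lambda$, the term of $y$ is also at most $20\alpha T\lambda$. Sum the smaller bound over $y$.

\emph{The averaged output.} With $R_k=\alpha\sum_{j<k}Q^j$,
\[
F_i=\tfrac2TA_{\rm s}^{1/2}\big(R_{T-1-i}-R_{\max\{T/2-1-i,\,0\}}\big).
\]
Cauchy--Schwarz and Lemma~\ref{lem:energy}(a) give $\|F_iv\|^2\le\frac{4\alpha^2}T\sum_{j<T}\|Q^jv\|_A^2\le\frac{4\alpha}T\|v\|^2$. The contribution of $y$ to the sum of traces is $\sum_i\|F_iw\|^2$, where $w=\sqrt\lambda\,y$. It is therefore at most $4\alpha\lambda$.

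On the other hand, $|x^\top w|\le\|\Phi x\|_D$ for all $x$, so $\|w\|_*^2\le H$. Since $R_{k+1}w=QR_kw+\alpha w$, Lemma~\ref{lem:energy}(b) gives
\[
\sum_i\|F_iw\|^2\le\frac{16}{T^2}\sum_{k<T}\|R_kw\|_A^2\le\frac{64H}T .
\]
Again sum the smaller bound over $y$.
\end{proof}

The last two lemmas concern the standard initialization, with $\phi(s)=\nabla_\theta V(s,\theta_0)$. The symbol $C_0$ denotes constants depending only on $K,l,c_0,|\sigma(0)|$. The first lemma follows the idea of \citet{lzb} that near-linearity comes from the back-propagated vectors having no large entries. With $\varrho=4\omega/\sqrt m$ it gives \eqref{eq:eta}.

\begin{lemma}\label{lem:net}
Fix $\varrho\in(0,1]$. With probability at least $1-\delta-Ke^{-m/2}$, the following holds. For all $s\in S$, we have $|V(s,\theta_0)|\le C_0\sqrt{\log(n/\delta)}$. For all $s,\tilde s\in S$ and all $\theta$ with $\|\theta-\theta_0\|/\sqrt m+\|\tilde s-s\|\le\varrho$,
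\[
\|\nabla_\theta V(\tilde s,\theta)\|\le C_0,\qquad\|\nabla_\theta V(\tilde s,\theta)-\phi(s)\|\le C_0\,\varrho\sqrt{\log\frac{2n}{\delta\varrho}} .
\]
\end{lemma}
\begin{proof}
A standard Gaussian matrix with at most $m$ rows and columns has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. Condition on a $\theta_0$ for which this holds in every layer. Then $\|\theta^{(k)}\|\le4\sqrt m$. Back-propagation reads
\begin{equation}\label{eq:bp}
\beta^{(K)}=b,\quad\pi^{(k)}=\sigma'(z^{(k)})\odot\beta^{(k)},\quad\beta^{(k-1)}=\frac{\theta^{(k)\top}\pi^{(k)}}{\sqrt m},\quad\nabla_{\theta^{(k)}}V=\frac{\pi^{(k)}x^{(k-1)\top}}{\sqrt m}.
\end{equation}
By induction, $\|x^{(k)}\|\le C_0$ and $\|\beta^{(k)}\|,\|\pi^{(k)}\|\le C_0\sqrt m$. This bounds the gradient. Hoeffding's inequality in $b$ bounds all $|V(s,\theta_0)|$ with probability $1-\delta/2$.

Let plain symbols refer to $(s,\theta_0)$ and symbols with a tilde to $(\tilde s,\theta)$. We have
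\[
\|\tilde z^{(k)}-z^{(k)}\|\le\sqrt m\big(C_0\varrho+3\|\tilde x^{(k-1)}-x^{(k-1)}\|\big),\qquad\|\tilde x^{(k)}-x^{(k)}\|\le\frac l{\sqrt m}\|\tilde z^{(k)}-z^{(k)}\|.
\]
Hence $\|\tilde z^{(k)}-z^{(k)}\|\le C_0\varrho\sqrt m$ and $\|\tilde x^{(k)}-x^{(k)}\|\le C_0\varrho$.

The vector $\beta^{(k)}$ is the image of $b$ under a matrix of norm at most $C_0$ that does not depend on $b$. Its entries are therefore sub-Gaussian with parameter $C_0$. If $\beta^{(k)}_{>h}$ keeps only the entries of magnitude above $h$, then $\E\|\beta^{(k)}_{>h}\|^2\le C_0me^{-h^2/C_0}$. Take $h$ to be a large enough multiple of $\sqrt{\log(2n/(\delta\varrho))}$. By Markov's inequality and a union bound, $\|\beta_{>h}^{(k)}\|\le\varrho\sqrt m$ for all $s$ and $k$ with probability $1-\delta/2$. On this event,
\begin{align*}
\|\tilde\pi^{(k)}-\pi^{(k)}\|&\le l\|\tilde\beta^{(k)}-\beta^{(k)}\|+hc_0\|\tilde z^{(k)}-z^{(k)}\|+2l\varrho\sqrt m,\\
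\|\tilde\beta^{(k-1)}-\beta^{(k-1)}\|&\le4\|\tilde\pi^{(k)}-\pi^{(k)}\|+\varrho\|\pi^{(k)}\|.
\end{align*}
Downward induction gives $\|\tilde\pi^{(k)}-\pi^{(k)}\|\le C_0h\varrho\sqrt m$. The claim follows from the last formula in \eqref{eq:bp}.
\end{proof}

\begin{lemma}\label{lem:deff}
Let $d$ be fixed and $\alpha T\ge1$. Each of the following holds with probability at least $1-\delta-Ke^{-m/2}$, with constants depending only on $d,K,\sigma$ and, in (b), on $j$.
\begin{enumerate}
\item[(a)] $\deff=O\big((\alpha T)^{d/(d+2)}\log(n\alpha T/\delta)\big)$.
\item[(b)] If $\sigma$ has bounded derivatives of every positive order, then $\deff=O\big((\alpha Tm/\delta)^{d/(2j)}\big)$ for any fixed integer $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose all $\phi(s)$, $s\in S$, lie within distance $h$ of a subspace of dimension $N$. Then the eigenvalues of $\Sigma$ other than the $N$ largest sum to at most $h^2$, so
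\begin{equation}\label{eq:width}
\deff\le N+\alpha Th^2 .
\end{equation}

(a) Take $\varrho=(\alpha T)^{-1/(d+2)}$ and a maximal $\varrho$-separated subset of $S$. It has at most $(3/\varrho)^d$ points. Apply \eqref{eq:width} to the span of their vectors $\phi(s)$, with $h$ given by Lemma~\ref{lem:net} at $\theta=\theta_0$.

(b) Let $s$ now range over the whole unit ball. Call a random smooth vector or matrix function $F(s)$ \emph{tame} if $\sup_s\E\|\partial F(s)\|^p=O(m^\iota)$ for every $p\ge1$, every $\iota>0$, and every partial derivative $\partial$ in $s$ of any order, including zero. Products of tame functions are tame, by Leibniz's rule and H\"older's inequality. The functions $x^{(0)}$, $b/\sqrt m$ and $\theta_0^{(k)}/\sqrt m$ are tame.

Suppose $x^{(k-1)}$ is tame. Given the earlier layers, each entry of $\partial z^{(k)}$ is $N(0,\|\partial x^{(k-1)}\|^2)$. Taking the maximum of $m$ entries increases an $L^p$ norm by at most $m^{1/p}$, and $p$ may be arbitrarily large. So $\diag(z^{(k)})$ is tame. By the chain rule, so are $\diag\sigma(z^{(k)})$ and $\diag\sigma'(z^{(k)})$, and hence $x^{(k)}$. By \eqref{eq:bp}, each block of $\phi$ is an outer product of tame vectors. Thus $\phi$ is tame.

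Apply the Sobolev inequality $\|f\|_{C^j}=O(\|f\|_{W^{j+d,2}})$ to each coordinate $\phi_i$ and sum the squares. This gives $\E\sum_i\|\phi_i\|_{C^j}^2=O(m)$, so the sum is $O(m/\delta)$ with probability $1-\delta$. Take the span of the derivatives of $\phi$ of order less than $j$ at the points of a $\varrho$-net of the ball. By Taylor's theorem, \eqref{eq:width} holds with $N=O(\varrho^{-d})$ and $h^2=O(\varrho^{2j}m/\delta)$. Choose $\varrho=(\alpha Tm/\delta)^{-1/(2j)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Run the algorithm with $\Theta$ equal to $B(\theta_0,\omega)$ or $B(\theta_0,4\omega)$. Write
\begin{gather*}
u_t=\theta_t-\ths,\qquad e_t=V(\theta_t)-V^*,\qquad e_*=V(\ths)-V^*,\\
a_t=e_t(s_t),\qquad a_t'=e_t(s_t'),\qquad\psi_t=a_t-\gamma a_t',\qquad q_t=q(e_t;s_t,s_t').
\end{gather*}
Then $\delta_t=\xi_t-\psi_t$. On every sample path, $\|u_t\|\le5\omega$, $\|e_t\|_\infty\le5M$, $|\delta_t|\le10M$, and $\|e_{t+1}-e_t\|_\infty\le\alpha G^2|\delta_t|$. The definition of $q$ gives
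\begin{equation}\label{eq:q}
\psi_t^2\le2q_t,\qquad a_t^2\le2Hq_t,\qquad(\gamma a_t')^2\le2a_t^2+2\psi_t^2\le4Hq_t,\qquad\delta_t^2\le2\nu^2+4q_t .
\end{equation}
We use Lemma~\ref{lem:conc} at most four times, each with failure probability $\delta/4$.

\paragraph{Step 1: one update.}
Define $j_t=\nabla_\theta V(s_t,\theta_t)^\top u_t$ and $\rho_t=j_t-a_t$. Integrating the gradient along the segment from $\ths$ to $\theta_t$ gives
\begin{equation}\label{eq:rho}
|\rho_t|\le|e_*(s_t)|+10\eta\omega .
\end{equation}
Put $Y_t=\gamma^2(a_t'^2-a_t^2)$. By \eqref{eq:split},
\[
2u_t^\top g_t=2j_t\xi_t-2\rho_t\psi_t-2q_t+Y_t .
\]
By \eqref{eq:q}, $-2\rho_t\psi_t\le4\rho_t^2+q_t/2$ and $\alpha\|g_t\|^2\le2\alpha G^2\nu^2+q_t/8$. Therefore
\begin{equation}\label{eq:step}
\frac{\|\theta_{t+1/2}-\ths\|^2-\|u_t\|^2}\alpha\le-q_t+4\rho_t^2+2\alpha G^2\nu^2+2j_t\xi_t+Y_t .
\end{equation}

\paragraph{Step 2: summing the updates.}
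Let $\kappa=1/(400HM^2)$. The terms $2j_t\xi_t$ are martingale differences bounded by $10M^2$, and their squares are at most $16HM^2q_t+8M^2\rho_t^2$. Lemma~\ref{lem:conc}(a) gives, for all $k\le T$,
\[
\sum_{t<k}2j_t\xi_t\le\sum_{t<k}\big(\tfrac14q_t+\rho_t^2\big)+CHM^2L .
\]
We claim also that, for all $k\le T$,
\begin{equation}\label{eq:Y}
\sum_{t<k}Y_t\le\sum_{t<k}\big(\tfrac14q_t+2\alpha G^2\nu^2\big)+CHM^2L .
\end{equation}
Under i.i.d.\ sampling, the $Y_t$ are martingale differences with $|Y_t|\le\min\{25M^2,4Hq_t\}$. So $\kappa Y_t^2\le q_t/4$, and Lemma~\ref{lem:conc}(a) applies. Under Markov sampling, \eqref{eq:Y} holds on every path. Indeed,
\[
\sum_{t<k}Y_t\le25M^2+\gamma^2\sum_{t<k-1}(a_t'^2-a_{t+1}^2),
\]
and $s_{t+1}=s_t'$ implies $|a_t'-a_{t+1}|\le\alpha G^2|\delta_t|$. Using $x^2-y^2\le2x(x-y)$ and \eqref{eq:q},
\[
\gamma^2(a_t'^2-a_{t+1}^2)\le\alpha G^2\big((\gamma a_t')^2+\delta_t^2\big)\le\alpha G^2(8Hq_t+2\nu^2)\le\tfrac14q_t+2\alpha G^2\nu^2 .
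\]

Next apply Lemma~\ref{lem:conc}(b) to $X_t=e_*(s_{t+\tau})^2$, with delay $\tau+1$. Since $\hat X_t\le\epsilon^2+M^2/T^2$, and the first $\tau$ states contribute at most $\tau M^2$, we get
\[
\sum_{t<T}e_*(s_t)^2\lesssim T\epsilon^2+(\tau+1)M^2L .
\]
By \eqref{eq:rho}, $\sum_{t<T}\rho_t^2\lesssim T\Er_0$. Now sum \eqref{eq:step}, using $\|u_{t+1}\|\le\|\theta_{t+1/2}-\ths\|$. For all $1\le k\le T$,
\begin{equation}\label{eq:energy}
\|\theta_{k-1/2}-\ths\|^2+\frac\alpha2\sum_{t<k}q_t\le\omega^2+C\alpha T\Er_1 .
\end{equation}

\paragraph{Step 3: from $q_t$ to $\N(e_t)$.}
Fix $0\le t<T-\tau$ and write $\E_t=\E[\,\cdot\,|\F_t]$. By Lemma~\ref{lem:N}, the definition of $\tau$, and the fact that $\sqrt q$ is a seminorm in $f$,
\[
\N(e_t)\le\E_tq(e_t;s_{t+\tau},s'_{t+\tau})+\frac{50M^2}{T^2}\le2\E_tq_{t+\tau}+4G^2\E_t\|\theta_{t+\tau}-\theta_t\|^2+\frac{50M^2}{T^2}.
\]
Suppose $\tau\ge1$ and $i\ge t$. Since $\theta_t\in\Theta$, we have $\|\theta_{i+1}-\theta_t\|\le\|\theta_i-\theta_t+\alpha g_i\|$. Expand the square. The cross term containing $\xi_i$ has mean zero, and Young's inequality bounds the one containing $\psi_i$. This yields
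\[
\E_t\|\theta_{i+1}-\theta_t\|^2\le(1+1/\tau)\,\E_t\|\theta_i-\theta_t\|^2+\alpha^2G^2\E_t[\tau\psi_i^2+\delta_i^2].
\]
Iterating $\tau$ times and using \eqref{eq:q} and $\alpha G^2\tau\le1$,
\[
G^2\E_t\|\theta_{t+\tau}-\theta_t\|^2\lesssim\alpha G^2\nu^2+\frac1\tau\sum_{i=t}^{t+\tau-1}\E_tq_i .
\]
Let $X_t=q_{t+\tau}+\tau^{-1}\sum_{i=t}^{t+\tau-1}q_i$, or $X_t=q_t$ if $\tau=0$. We have shown that $\N(e_t)\lesssim\E_tX_t+\alpha G^2\nu^2+M^2/T^2$.

The variable $X_t$ is $\F_{t+\tau+1}$-measurable and lies in $[0,100M^2]$, and $\sum_{t<T-\tau}X_t\le2\sum_{t<T}q_t$. Apply Lemma~\ref{lem:conc}(b), and bound each of the last $\tau$ values of $\N(e_t)$ by $50M^2$:
\[
\sum_{t<T}\N(e_t)\lesssim\sum_{t<T}q_t+T\alpha G^2\nu^2+(\tau+1)M^2L .
\]
With \eqref{eq:energy}, this proves the stated bound for both choices of $\Theta$. In particular it proves (a).

\paragraph{Step 4: removing the projection.}
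Take $\Theta=B(\theta_0,4\omega)$. If $\alpha T\Er_1\le c\,\omega^2$ with $c$ small, \eqref{eq:energy} places every $\theta_{k-1/2}$ in $B(\ths,2\omega)\subset\Theta$. On this event the projection never acts, so the iterates equal those of unprojected Neural TD on the same samples. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Keep the notation above, with $\Theta=B(\theta_0,4\omega)$. Inequality \eqref{eq:energy} holds with probability at least $1-\delta/2$. Put $v_t=g_t+Au_t$, so that
\begin{equation}\label{eq:lin}
\theta_{t+1/2}-\ths=Qu_t+\alpha v_t .
\end{equation}
We show that, for these inputs, every output $\sum_tF_tv_t$ has squared norm $O(\Er_2)$.

\paragraph{Step 1: splitting the input.}
Let $p_t=\nabla_\theta V(s_t,\theta_t)-\phi(s_t)$, so that $\|p_t\|\le\min\{\eta,2G\}$. Let $\chi=10\alpha\tau G^2M\le M$. For $t\ge\tau$ we have $\|e_t-e_{t-\tau}\|_\infty\le\chi$, and hence
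\[
\E[\delta_t\,|\,\F_{t-\tau},s_t=s]=f_t(s)-\big((I-\gamma P)e_{t-\tau}\big)(s)
\]
for some $f_t$ with $\|f_t\|_\infty\le2\chi$. At states of conditional probability zero, set $f_t(s)=0$. Replacing the conditional law of $s_t$ by $\mu$ gives
\[
\E[\phi(s_t)\delta_t\,|\,\F_{t-\tau}]=\Phi^\top D\big(f_t-(I-\gamma P)e_{t-\tau}\big)+o_t,\qquad\|o_t\|\lesssim GM/T^2 .
\]
Thus $v_t=w_t+y_t+\zeta_t+p_t\xi_t$, where
\begin{align*}
w_t&=\Phi^\top Df_t+\Phi^\top D(I-\gamma P)(\Phi u_t-e_{t-\tau}),\\
y_t&=o_t-p_t\psi_t,\\
\zeta_t&=\phi(s_t)\delta_t-\E[\phi(s_t)\delta_t\,|\,\F_{t-\tau}].
\end{align*}
For $t<\tau$, set $w_t=\zeta_t=0$ and $y_t=v_t-p_t\xi_t$. In that case $\|y_t\|\lesssim GM$.

\paragraph{Step 2: bounding the four parts.}
Flatness gives $\|\Phi u_t-e_{t-\tau}\|_D\le\epsilon+5\eta\omega+\chi$. By \eqref{eq:dual} and Lemma~\ref{lem:filter},
\[
\Big\|\sum_tF_tw_t\Big\|^2\lesssim\epsilon^2+\eta^2\omega^2+H\chi^2\lesssim\Er_2 .
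\]

For $y_t$, use $\|F_t\|^2\le4\alpha/T$, Cauchy--Schwarz, \eqref{eq:q} and \eqref{eq:energy}:
\[
\Big\|\sum_tF_ty_t\Big\|^2\lesssim\frac\alpha T\Big((\tau+1)^2G^2M^2+\eta^2T\sum_{t<T}q_t\Big)\lesssim\frac{(\tau+1)M^2}T+\eta^2(\omega^2+\alpha T\Er_1).
\]
Since $\Er_0\le\Er_2$, the hypothesis gives $\alpha T\Er_1\le c\,\omega^2+\alpha^2TG^2\nu^2$. So this part is $O(\Er_2)$.

Along each residue class modulo $\tau+1$, the vectors $F_t\zeta_t$ are martingale differences of norm $O(GM\sqrt{\alpha/T})$. Their conditional second moments satisfy
\[
\E[\|F_t\zeta_t\|^2|\F_{t-\tau}]\le100M^2\,\E[\|F_t\phi(s_t)\|^2|\F_{t-\tau}]\le100M^2\Big(\tr(F_t\Sigma F_t^\top)+\frac{4\alpha G^2}{T^3}\Big).
\]
By Lemma~\ref{lem:filter}, these deterministic bounds sum over all $t$ to $O(M^2(H\deff+1)/T)$. Apply Lemma~\ref{lem:conc}(c) to each nonempty class, and add the results using Cauchy--Schwarz:
\[
\Big\|\sum_tF_t\zeta_t\Big\|^2\lesssim\frac{(\tau+1)LM^2(H\deff+1)}T+\frac{(\tau+1)^2L^2\alpha G^2M^2}T\lesssim\Er_2 .
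\]

Finally, the vectors $F_tp_t\xi_t$ are martingale differences. Since $\|p_t\|^2\le\min\{2\eta G,4G^2\}$, Lemma~\ref{lem:conc}(c) and Young's inequality give
\[
\Big\|\sum_tF_tp_t\xi_t\Big\|^2\lesssim L\alpha\eta G\nu^2+\frac{L^2\alpha G^2\nu^2}T\lesssim\eta^2\alpha^2TG^2\nu^2+\frac{L^2\nu^2}T\lesssim\Er_2 .
\]
Over all outputs we used Lemma~\ref{lem:conc}(c) at most $(T+1)^2$ times. We give each use failure probability $\delta/(2(T+1)^2)$, which keeps the logarithms $O(L)$.

\paragraph{Step 3: conclusion.}
With probability at least $1-\delta$, we now have $\|\bar x\|_A^2\le C\Er_2$ and $\|x_t\|^2\le C\alpha T\Er_2\le\omega^2$ for all $t\le T$, provided $c$ is small.

We claim that $u_t=Q^tu_0+x_t$ on this event. This is true at $t=0$. If it is true at $t$, then \eqref{eq:lin} gives $\theta_{t+1/2}-\ths=Q^{t+1}u_0+x_{t+1}$. This vector has norm at most $2\omega$, so the projection does not act, and the claim holds at $t+1$. The iterates are therefore those of unprojected Neural TD, and
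\begin{equation}\label{eq:track}
\|u_t\|\le2\omega,\qquad\|u_t-Q^tu_0\|^2\le C\alpha T\Er_2\qquad(0\le t\le T).
\end{equation}
By convexity and Lemma~\ref{lem:energy}(a),
\[
\Big\|\frac2T\sum_{t=T/2}^{T-1}Q^tu_0\Big\|_A^2\le\frac2{\alpha T}\|\Pi Q^{T/2}u_0\|^2\le\frac{2\omega^2}{\alpha T}e^{-\alpha T\lambda_+/(2H)} .
\]
Together with the bound on $\|\bar x\|_A$, this bounds $\|\bar u\|_A^2=\N(\Phi\bar u)$. Flatness gives $\|V(\bar\theta)-V^*-\Phi\bar u\|_D\le\epsilon+2\eta\omega$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

Lemma~\ref{lem:net} gives $G=O(1)$, $\eta^2=\tilde O(1/m)$ and $M=\tilde O(1)$.

(a) Here $\alpha T=\omega^2/\Delta$. In each case $\deff=\tilde O(\Delta^{-a})$. In case (i), or if $\alpha T<1$, this follows from $\deff\le\alpha TG^2$. Otherwise use Lemma~\ref{lem:deff}, with $j\ge3d/(2a)$ in case (iii). Hence
\[
\Er_2=\epsilon^2+\tilde O\Big(\frac1m+\frac1{mT\Delta^2}+\frac{\Delta^{-a}}T+\frac{\tau^2}{T^2\Delta^2}\Big).
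\]
Take $T=\ell\Delta^{-1-a}$ and $m=\ell\Delta^{-2+a}$, up to rounding. The first three terms in the bracket are then at most $\Delta/\ell$. The last is zero under i.i.d.\ sampling, and is at most $\tau^2\Delta/\ell^2$ if $a\ge1/2$. A large enough $\ell=\tilde O(1)$ thus ensures Assumption~\ref{as} and $\alpha T\Er_2\le c\,\omega^2$. Theorem~\ref{thm:fast} gives error $O(\Delta)$.

(b) Here $\alpha T=\tilde O(1)$, so $\deff=\tilde O(1)$. Lemma~\ref{lem:net} gives a deterministic bound $\epsilon\le\epsilon_1=\tilde O(1)$. The unprojected algorithm does not use $\omega$. We may therefore keep $\ths$ and apply Lemma~\ref{lem:net} and Theorem~\ref{thm:fast} with the radius $\omega'=\omega+\epsilon_1\sqrt{2\alpha T/c}=\tilde O(1)$. Then $\Er_2=\epsilon^2+\tilde O(1/m+1/T)$ and $\alpha T\epsilon^2\le c\,\omega'^2/2$. So the hypotheses hold once $m$ and $T$ exceed a threshold of size $\tilde O(1)$. The exponential factor in the theorem is at most $1/T$. \qed

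\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\sigma(0)=0$ and $\sigma'(z)=\min\{1,\max\{z-1,0\}\}$. Thus $\sigma$ is nondecreasing, vanishes for $z\le1$, and equals $(z-1)^2/2$ on $[1,2]$. Let $h=\sqrt{2\log m}$. The single state is $s=1/(h+1)$, and its reward is chosen so that $V^*=(s\omega)^2/(32\sqrt m)$.

By Gaussian tail estimates and the law of large numbers, the following hold with probability $1-o(1)$:
\begin{itemize}
\item all initial weights are at most $h+1$;
\item some neuron with $b_i=1$ has weight at least $h-1$;
\item at least $m/5$ neurons have $b_i=1$ and nonnegative weight.
\end{itemize}
By the first property, $V(s,\theta_0)=0$ and $\nabla_\theta V(s,\theta_0)=0$. So $\theta_t=\theta_0$ for all $t$, and the error is $(1-\gamma)(V^*)^2$, which has the stated size.

It remains to represent $V^*$. If $s\omega\le4$, add $\omega$ to the weight in the second property. Its preactivation becomes at least $1+s(\omega-2)\ge1+s\omega/4$, so the output is at least $V^*$. If $s\omega>4$, add $2/s$ to $\lfloor(s\omega/2)^2\rfloor\ge(s\omega)^2/8$ of the weights in the third property. Each of these neurons then has activation at least $1/2$, and again the output is at least $V^*$. Both displacements have norm at most $\omega$. By the intermediate value theorem, the output equals $V^*$ somewhere in $B(\theta_0,\omega)$. \qed

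\section{Exact Convergence of Unprojected TD: The Conjecture of Tian, Paschalidis and Olshevsky}\label{app:conj}

\subsection{Result at Any Depth}

\citet{tian} conjectured that an exact solution at distance $O(\sqrt m)$ from $\theta_0$ is enough for unprojected Neural TD to converge to $V^*$ with high probability. They proved this for one hidden layer and i.i.d.\ samples, when the Jacobian at the solution is injective. Their constant depends on its smallest singular value.

Proposition~\ref{prop:lower} shows that some such quantitative condition is needed, since convergence can fail even from distance $4$. The next theorem proves the conjecture at any depth and for both sampling models, when the Jacobian is injective or surjective. The surjective case is the overparameterized one. \citet{al} studied both cases for the mean-path differential equation under lazy scaling.

We run unprojected Neural TD in epochs $j=0,1,\dots$. Epoch $j$ has $T_j=8^jT_0$ steps and step-size $\Lambda/T_j$, so the step-size at time $t$ is of order $\Lambda/(t+T_0)$.

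\begin{theorem}\label{thm:conj}
Fix $\varsigma>0$. There are $c_1,\Lambda>0$, depending only on $\varsigma,\gamma,n/\delta,K,\sigma$, such that the following holds with probability at least $1-\delta-Ke^{-m/2}$ over the standard initialization.

Suppose $V(\theta_*)=V^*$ and $\|\theta_*-\theta_0\|\le c_1\sqrt m$. Suppose also that $D^{1/2}\nabla_\theta V(\theta_*)$ has full row or column rank, with nonzero singular values at least $\varsigma$. Then, for every large enough even $T_0$, with probability at least $1-\delta$ over the samples, $\theta_t$ converges to a point $\theta_\infty$ with $V(\theta_\infty)=V^*$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:conj}}

Let $\omega_j=2^{-j}c_1\sqrt m$ and $U=B(\theta_0,6\omega_0)$. By Lemma~\ref{lem:net} with $\varrho=6c_1$, the network is $(G,\eta)$-flat on $U$. Here $G=C_0$, and $\eta>0$ does not depend on $m$ and tends to zero with $c_1$. With $c$ from Theorem~\ref{thm:fast} and $C$ from \eqref{eq:track}, set
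\[
\iota=e^{-\Lambda\varsigma^2/(8H)}+\eta\sqrt{2C\Lambda}.
\]
Choose $\Lambda$ large and then $c_1\le1/6$ small, so that
\[
2\Lambda\eta^2\le c,\qquad\iota\le1/2,\qquad G\iota+2\eta\le\varsigma/8 .
\]
The matrix $J=D^{1/2}\Phi$ is within $\eta\le\varsigma/16$ of $D^{1/2}\nabla_\theta V(\theta_*)$ in norm. So $J$ has full rank, its nonzero singular values are at least $\varsigma/2$, and $\lambda_+\ge\varsigma^2/4$.

Let $\vartheta_j$ be the iterate at the start of epoch $j$. We prove by induction that
\begin{equation}\label{eq:ind}
\|\vartheta_j-\theta_0\|\le6(\omega_0-\omega_j),\qquad V(\theta_*^j)=V^*\ \text{ for some }\theta_*^j\in B(\vartheta_j,\omega_j).
\end{equation}
This holds for $j=0$. Assume it for $j$ and condition on the past. We apply Theorem~\ref{thm:fast} to epoch $j$, with starting point $\vartheta_j$, radius $\omega_j$, comparison point $\theta_*^j$, the same vectors $\phi(s)$, and failure probability $2^{-j-1}\delta$.

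To check its hypotheses, note that $B(\vartheta_j,4\omega_j)\subset U$, $\epsilon=0$, $\deff\le\Lambda G^2$, $M\le\nu+G\omega_0$ and $\tau=O(\log T_j)$. Hence
\[
\Er_2\le\eta^2\omega_j^2+C'\log^3(2^{j+1}T_j/\delta)/T_j ,
\]
with $C'$ independent of $j$ and $T_0$. Since $T_j\omega_j^2=2^jT_0\omega_0^2$, a large $T_0$ ensures both $\Er_2\le2\eta^2\omega_j^2$ and the step-size condition for all $j$ at once. Then $\Lambda\Er_2\le c\,\omega_j^2$, as required.

By \eqref{eq:track}, the whole epoch stays in $B(\vartheta_j,3\omega_j)$. This gives the first part of \eqref{eq:ind} for $j+1$. Let $u=\vartheta_{j+1}-\theta_*^j$. By \eqref{eq:track} and Lemma~\ref{lem:energy}(a), $\|u\|\le2\omega_j$ and $\|\Pi u\|\le\iota\omega_j$.

If $J$ is injective, then $\Pi=I$, and we take $\theta_*^{j+1}=\theta_*^j$.

If $J$ is surjective, let $R(\theta)=D^{1/2}(V(\theta)-V^*)$. Flatness gives
\[
\|R(\vartheta_{j+1})\|\le G\|\Pi u\|+\eta\|u\|\le\varsigma\omega_j/8 .
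\]
Starting from $\vartheta_{j+1}$, iterate $\theta\mapsto\theta-J^+R(\theta)$, where $J^+$ is the pseudoinverse. Each step has length at most $(2/\varsigma)\|R(\theta)\|$. Since $JJ^+=I$, a step within $U$ multiplies $\|R\|$ by at most $2\eta/\varsigma\le1/2$. By induction, the total length is at most $(4/\varsigma)\|R(\vartheta_{j+1})\|\le\omega_{j+1}$, and the sequence stays in $B(\vartheta_{j+1},\omega_{j+1})\subset U$. Its limit is the required $\theta_*^{j+1}$.

The failure probabilities sum to $\delta$, so \eqref{eq:ind} holds for all $j$ with probability at least $1-\delta$. On that event, epoch $j$ stays within $3\omega_j$ of its starting point, so $(\theta_t)$ is a Cauchy sequence. Its limit $\theta_\infty$ is also the limit of the points $\theta_*^j$. By continuity, $V(\theta_\infty)=V^*$. \qed

\end{document}
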